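# Gaussian Calibration of the Stability Approach for Arbitrary Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability approach reruns an estimator on random subsamples and trusts the conclusions on which the runs agree. In practice a subsample of size $b$ often holds half of the $n$ observations or more. The observed frequency of a conclusion then need not converge to its true probability, and its distribution has been understood mainly for asymptotically linear statistics. In this paper, we prove that the sample mean is the worst case. For any estimator, any dimension and any independent observations, the probit of the frequency is no more dispersed than a normal variable with variance $b/(n-b)$, up to an error controlled by the largest influence of a single observation. The variance is optimal and the error term cannot be dropped. Consequently, if no single observation is decisive, the 2.49% and 97.51% percentiles of half-sample estimates enclose the median of the estimator with asymptotic probability at least 95%. No limit law, convergence rate or symmetry is required. We also obtain the exact worst-case probability that $N$ subsamples agree by chance, and apply it to rank selection in high-dimensional reduced-rank regression.

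## 1 Introduction

Reduced-rank regression models a response matrix as $Y=XC+E$, where the coefficient matrix $C$ has low rank. Penalized estimators of the rank (Bunea et al., 2011; Chen et al., 2013) depend on a tuning parameter. Wen, Wang and Jiang (2022) proposed StARS-RRR, which takes the smallest tuning parameter at which the estimated rank is stable across subsamples. It follows stability selection (Meinshausen and Bühlmann, 2010) and StARS (Liu et al., 2010).

These methods presume that agreement among subsamples of one data set reflects agreement among independent data sets. Wen et al. justify this step when $(r_{\mathrm x}\wedge q)^4\,b/n\to0$, where $r_{\mathrm x}$ is the rank of $X$ and $q$ is the number of responses. Their recommended procedure, however, uses $b=0.7n$. Better concentration inequalities cannot close this gap. When $b/n$ is fixed, subsampling frequencies remain random in the limit, even for the sample mean. The question is how random they can be for a general estimator.

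In this article, we answer this question under the sole condition that no single observation has a visible effect on the frequency. The condition plays the role of Lindeberg's condition, but the estimator need not be close to a sum or to a function of sums. We show that the quantiles of the probit frequency are then no farther apart than they are for the sample mean. Stability rules and percentile intervals can therefore be calibrated once, by a one-dimensional Gaussian calculation, for all such estimators. The proof sharpens the known stability bound for bagging and combines it with a version of Bobkov's isoperimetric inequality for arbitrary independent observations.

## 2 Methodology and Algorithm

### 2.1 Subsampling frequencies

Let $Z_1,\dots,Z_n$ be the observations, and let $S$ be an independent, uniformly random subset of $\{1,\dots,n\}$ of size $1\le b<n$. Write $Z_S=\{(i,Z_i):i\in S\}$, and let $\mathbb E^*$ denote expectation over $S$ given the data. For a measurable function $f(Z_S)\in[0,1]$, typically the indicator of a conclusion, define
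$$U=\mathbb E^*f(Z_S),\qquad \mu_n=\mathbb E\,U .$$
Thus $U$ is the frequency of the conclusion across subsamples, and $\mu_n$ is its probability on fresh data of size $b$. If $f$ is an indicator, then $N$ independently drawn subsamples $S_1,\dots,S_N$ all reach the conclusion with probability $\mathbb E\,U^N$.

In reduced-rank regression, $Z_i=(X_i,Y_i)$. Let $P_S$ be the projection onto the column space of $X_S$, and let $d_j(S)$ be the $j$th largest singular value of $P_SY_S$. The estimated rank is
$$\hat r_t(S)=\#\{j:d_j(S)>t\},\tag{1}$$
where $t>0$ is an increasing function of the tuning parameter. StARS-RRR stops at the first $t$ on a grid at which the sample variance $\hat D(t)$ of $\hat r_t(S_1),\dots,\hat r_t(S_N)$ is at most $\eta$. Integers that are not all equal have sample variance at least $1/N$. With the recommended $\eta=0.001$ and $N=100$, the rule therefore asks for unanimity.

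### 2.2 Existing guarantees

Classical subsampling theory (Politis and Romano, 1994) requires $b/n\to0$, a limit law and a rate of convergence. For fixed $b/n$, Wu (1990) treats asymptotically linear statistics, and Hartigan (1969) gives exact intervals for the centre of a symmetric distribution. Austern and Syrgkanis (2020) study the bootstrap beyond asymptotic normality under quantitative smoothness and stability conditions. The HulC of Kuchibhotla et al. (2024) needs only median unbiasedness. At the 95% level it uses five or six disjoint batches, and in regular problems its intervals are longer on average than Wald intervals.

For arbitrary algorithms, Meinshausen and Bühlmann (2010) and Shah and Samworth (2013) bound the tail of $U$ under half-sampling. Their bounds are useful when $\mu_n$ is small. Sun and Melikechi (2026) give a Hoeffding-type bound on $U-\mu_n$, and note that it is informative only when $n/b$ is large. Soloff et al. (2024) and Barber and Samworth (2026) bound the average effect on $U$ of deleting one observation. That bound is the starting point of our proof.

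### 2.3 Gaussian calibration

We measure the influence of observation $i$ as in the jackknife-after-bootstrap of Efron (1992):
$$\Delta_i=\mathbb E^*(f\mid i\in S)-\mathbb E^*(f\mid i\notin S),\qquad \hat\tau=\max_i|\Delta_i|,\qquad \tau=\mathbb E\,\hat\tau .$$

Let $G$ be standard normal, with distribution function $\Phi$ and density $\varphi$. For a subsampling fraction $\pi\in(0,1)$, put $\sigma^2=\pi/(1-\pi)$ and
$$W_\mu=\Phi\left\{\frac{\Phi^{-1}(\mu)}{\sqrt{1-\pi}}+\sigma G\right\},\qquad \Gamma_N(\mu)=\mathbb E\,W_\mu^N,$$
with $W_0=0$ and $W_1=1$. The variable $W_\mu$ has mean $\mu$. It is the limit of $U$ when the conclusion is that a sample mean exceeds a threshold. For $\pi=\mu=1/2$ it is uniform, so that $\Gamma_N(1/2)=1/(N+1)$.

For $\alpha,\mu\in(0,1)$, let $u_\pi(\alpha,\mu)$ be the unique solution $u$ of
$$\mathbb E\,\Phi\big[\Phi^{-1}(u)+\sigma\{G-\Phi^{-1}(\alpha)\}_+\big]=\mu .\tag{2}$$

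**Table 1.** Approximate calibration constants. The last column is rounded down.

| Resampling scheme | $\sigma$ | $\Gamma_{100}(1/2)$ | $u_\pi(0.025,1/2)$ |
|---|---|---|---|
| $b=n/2$ | 1 | 0.010 | 0.0249 |
| Bootstrap, $\pi=1-e^{-1}$ | 1.31 | 0.034 | 0.0050 |
| $b=0.7n$ | 1.53 | 0.057 | 0.0013 |

These constants give the following interval for a real statistic $T$.

**Algorithm 1 (calibrated percentile interval at level $1-\alpha$).**

1. Draw $N$ subsamples independently and compute $T_k=T(Z_{S_k})$.
2. Set $u=u_\pi(\alpha/2,1/2)$.
3. Return $[\hat Q(u),\hat Q(1-u)]$, where $\hat Q$ is the empirical quantile function of $T_1,\dots,T_N$.

## 3 Gaussian Comparison

In this section, we show that the calibration above is valid for general estimators. The sample spaces, the distributions and the function $f$ may all depend on $n$.

**Assumption 1.** The observations $Z_1,\dots,Z_n$ are independent.

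**Assumption 2.** $b/n\to\pi\in(0,1)$.

**Assumption 3.** $\tau\to0$.

Assumption 1 allows fixed designs and heterogeneous errors. Assumption 3 requires no rate. It holds whenever the probability that deleting some single observation reverses the conclusion tends to zero (Proposition 4.1).

First, we compare the quantiles of $U$ with Gaussian quantiles in finite samples. This is our main result.

**Theorem 3.1.** *Suppose Assumption 1 holds. Let $0<\epsilon<1/2$ and $u,v,\alpha,\beta\in[\epsilon,1-\epsilon]$, with $u<v$. If $\mathbb P(U\le u)\ge\alpha$ and $\mathbb P(U<v)\le\beta$, then*
$$\Phi^{-1}(v)-\Phi^{-1}(u)\le\sqrt{\frac b{n-b}}\,\big\{\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)\big\}+\frac{c_0\,n}{n-b}\,\frac{\tau^{1/6}}{\epsilon^2},\tag{3}$$
*where $c_0$ is an absolute constant.*

The estimator, the dimension and the distribution enter (3) only through $\tau$. If a subsampling frequency is more dispersed than the Gaussian one by a fixed margin, then, with probability bounded away from zero, the data contain an observation whose inclusion changes that frequency by a fixed amount.

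Second, we describe the limits of $U$.

**Theorem 3.2.** *Suppose Assumptions 1–3 hold.*

*(a) Every subsequential limit law of $U$ is a point mass at $0$ or $1$, or the law of $\Phi\{h(G)\}$ for a nondecreasing $\sigma$-Lipschitz function $h:\mathbb R\to\mathbb R$.*

*(b) For every continuous convex function $\psi$ on $[0,1]$, we have $\mathbb E\,\psi(U)\le\mathbb E\,\psi(W_{\mu_n})+o(1)$. In particular, for fixed $N$,*
$$\mathbb E\,U^N\le\Gamma_N(\mu_n)+o(1).$$

*(c) If $\alpha,\mu\in(0,1)$ and $\liminf\mu_n\ge\mu$, then $\limsup\mathbb P\{U\le u_\pi(\alpha,\mu)\}\le\alpha$.*

Part (b) gives the evidential value of unanimity. Consider a conclusion that would hold on only half of all fresh data sets. One hundred half-samples endorse it unanimously with asymptotic probability at most $1/101$. With $b=0.7n$ the bound is about $0.057$. Both bounds are attained (Proposition 4.2). Part (c), applied to $f$ and $1-f$, tests hypotheses about the true probability $\mu_n$ from a single observed frequency.

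The Gaussian prototype of part (a) is known. The probit of a $[0,1]$-valued function smoothed by Gaussian noise is Lipschitz (Bakry and Ledoux, 1996), so Gaussian isoperimetry (Borell, 1975) applies to it. Part (b) is a counterpart of the noise stability theorem of Borell (1985) and the Majority Is Stablest theorem of Mossel et al. (2010). The latter has an error that depends on the smallest atom of the distribution. Keevash et al. (2024) handle very biased distributions through generalized influences. Our results apply to arbitrary sample spaces and involve only the realized first-order influences $\Delta_i$.

Third, we obtain confidence intervals. For a statistic $T$ defined on subsamples of sizes $b$ and $b-1$, let
$$\Omega(T)=\max_{i\in S}\big|T(Z_S)-T(Z_{S\setminus\{i\}})\big| .$$

**Theorem 3.3.** *Suppose Assumptions 1 and 2 hold. Let $T$ be a real statistic, and let $\theta_n$ and $\zeta_n$ be constants satisfying one of the following conditions:*

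*(i) $\mathbb P\{T(Z_S)\le\theta_n\}\to1/2$, Assumption 3 holds for $f=1\{T\le\theta_n\}$, and $\zeta_n=0$;*

*(ii) $\theta_n$ is a median of $T(Z_S)$, $\zeta_n>0$, and $\Omega(T)/\zeta_n\to0$ in probability.*

*Then, for fixed $N$,*
$$\liminf\mathbb P\Big(\min_kT_k-\zeta_n\le\theta_n\le\max_kT_k+\zeta_n\Big)\ge1-2\Gamma_N(1/2),$$
*which equals $1-2/(N+1)$ when $\pi=1/2$. If instead $N\to\infty$, the interval of Algorithm 1 satisfies*
$$\liminf\mathbb P\big\{\hat Q(u)-\zeta_n\le\theta_n\le\hat Q(1-u)+\zeta_n\big\}\ge1-\alpha .$$

If the estimator is asymptotically median unbiased, $\theta_n$ in (i) can be the true parameter. This generality costs almost nothing in regular problems. For a sample mean, half-sample percentiles reproduce the full-sample Wald interval, and replacing 2.5% by 2.49% lengthens it by less than 0.1%. Condition (ii) requires no anti-concentration. It suffices to widen the interval by any amount that dominates the largest leave-one-out change.

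Finally, the results extend to sampling with replacement.

**Corollary 3.1.** *Replace $Z_S$ by a bootstrap sample of size $n$, and read $i\in S$ as the event that observation $i$ is drawn. Then Theorem 3.2, and Theorem 3.3 under condition (i), hold with $\pi=1-e^{-1}$ in place of Assumption 2.*

Thus, under condition (i) for the unconditional law of the bootstrap statistic, Efron's 99% percentile interval has asymptotic coverage at least 95%. This holds whether or not the bootstrap is consistent.

## 4 Examples and Applications

### 4.1 The influence condition and sharpness

Assumption 3 can be checked by a leave-one-out calculation.

**Proposition 4.1.** *For any extension of $f$ to subsamples of size $b-1$,*
$$\tau\le\frac{n}{b\wedge(n-b)}\,\mathbb E\,\Omega(f).$$

For example, let $\hat\vartheta$ maximize $\sum_{i\in S}m(Z_i,\vartheta)-\mathrm{pen}(\vartheta)$ over an arbitrary parameter space, with $0\le m\le1$, and let $f=1\{\hat\vartheta\in A\}$. Let $V$ be the supremum of the criterion over $A$ minus its supremum over the complement of $A$. One deletion changes $V$ by at most one, so Assumption 3 holds as soon as
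$$\mathbb P(|V|\le1)\to0 .$$
No smoothness, convexity or bound on the dimension is needed. In one-dimensional cube-root problems with a Chernoff limit (Kim and Pollard, 1990) and $A=(-\infty,\theta]$ at the true value $\theta$, the gap $V$ has exact order $n^{1/3}$ and the estimator is asymptotically median unbiased. Theorem 3.3 and Corollary 3.1 then concern a setting in which the bootstrap is typically inconsistent.

The next result shows that the Gaussian bound is attained and that the remainder in (3) is needed. Both examples use the rank estimator (1) with one response and one constant predictor, so that $d_1(S)=b^{-1/2}|\sum_{i\in S}Y_i|$.

**Proposition 4.2.** *Suppose Assumptions 1 and 2 hold, and let $f=1\{\hat r_t(S)\ge1\}$.*

*(a) Let $Y_i\sim N(1,1)$ and $t=\sqrt b-\Phi^{-1}(\mu)$ for some $\mu\in(0,1)$. Then $\tau\to0$, and $U$ converges in distribution to $W_\mu$.*

*(b) Let $\pi=1/2$, $Y_i\sim\mathrm{Bernoulli}\{(2\log2)/n\}$ and $t=1/(2\sqrt b)$. Then $\mu_n\to1/2$, but $\mathbb P(U=0)\to1/4$.*

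By part (a), neither $\sigma$ nor $\Gamma_N$ can be reduced. In part (b), rank zero is unanimous with limiting probability at least $1/4$, however large $N$ is. Each observation there has expected influence $O(1/n)$, so the maximum in the definition of $\tau$ cannot be moved outside the expectation.

### 4.2 Application to reduced-rank regression

We now return to StARS-RRR, with dimensions that may be proportional to $n$.

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold.*

*(a) For all dimensions, distributions and thresholds, $\Omega(\hat r_t)\le1$. Hence Theorem 3.3 applies to the median of the estimated rank with any $\zeta_n\to\infty$.*

*(b) Suppose the rows $(X_i,Y_i)$ are identically distributed, centred and jointly Gaussian. Suppose $\mathrm{Cov}(X_i)$ has rank $r_{\mathrm x}\le cb$ for a fixed $c<1$, $q=O(n)$, and $\|\mathrm{Cov}(Y_i)\|=O(1)$ in operator norm. Fix $j$ and $N\ge2$, and put $\zeta_n=n^{-1/2}\log^2n$. Then $\Omega(d_j)=O_P(n^{-1/2}\log n)$, and for every sequence of thresholds $t$,*
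$$\mathbb P\{\hat D(t)=0\}\le\Gamma_N\big[\mathbb P\{d_j(S)>t-\zeta_n\}\big]+\Gamma_N\big[\mathbb P\{d_j(S)\le t+\zeta_n\}\big]+o(1).\tag{4}$$

Part (b) allows correlated errors and needs no lower bound on the signal. For comparison, when $C=0$, the errors are standard normal and $r_{\mathrm x}\asymp q\asymp n$, the value $d_1(S)$ fluctuates on the scale $n^{-1/6}$ (Johnstone, 2001), which is much larger than $\zeta_n$.

Inequality (4) supplies the step from true to observed instability for which Wen et al. needed $b/n\to0$. If both probabilities on its right side are at most $1-\delta$, then StARS-RRR with $\eta<1/N$ stops at $t$ with probability at most $2\Gamma_N(1-\delta)+o(1)$. The first term vanishes as $N$ grows, for every fixed $\pi<1$.

## 5 Discussion

In this article, we have shown that, in the absence of decisive observations, no estimator has more dispersed subsampling frequencies on the probit scale than the sample mean. This calibrates stability rules at the subsample sizes used in practice. It also yields confidence intervals that are nearly efficient in regular problems and remain valid in irregular ones.

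There are three limitations. First, the inference concerns the distribution of the estimator at the subsample size, and bias must be assessed separately. Second, although $\hat\tau$ is a function of the observed data, a small value on one data set does not establish Assumption 3. In Proposition 4.2(b), $\hat\tau=0$ exactly when the rare responses are absent. Third, the remainder in (3) is too large to certify coverage at practical sample sizes, and we do not expect the exponent $1/6$ to be optimal. Finding the best exponent, and treating dependent observations, are left open.

## Appendix A. Technical Proofs

Let $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. This function is concave and symmetric about $1/2$, and satisfies $II''=-1$. For $0<w\le1/2$, concavity gives
$$I(y)\ge\tfrac34w\quad\text{and}\quad|I'(y)|\le I(y)/w\qquad\text{for }y\in[w,1-w].$$
It also gives $|I(x)-I(y)|\le I(w)$ whenever $|x-y|\le w$. Moreover, $I(w)=O\{w\sqrt{\log(1/w)}\}$ as $w\downarrow0$.

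In Sections A.1 and A.2, we write $\pi=b/n$ and $\sigma^2=b/(n-b)$.

### A.1 Lemmas

Put $U_i=\mathbb E^*(f\mid i\notin S)$ and $\delta_i=U-U_i=\pi\Delta_i$. The variable $U_i$ does not depend on $Z_i$.

Soloff et al. (2024) proved that $\|\delta\|_2\le(\sigma/2)\sqrt{n/(n-1)}$. The first lemma replaces $1/2$ by $I(U)$. Its proof adapts an argument used for level-one Fourier weight by Khot et al. (2007).

**Lemma 1.** *For every data set, $\|\delta\|_2\le\sigma\{I(U)+2\hat\tau^{1/3}\}\le3\sigma$.*

*Proof.* Fix the data and put $x=\|\delta\|_2/\sigma$. We may assume $x>\hat\tau^{1/3}$. Let $\xi_i=1\{i\in S\}$. Then
$$\mathbb E^*\{f\,(\xi_i-\pi)\}=\pi(1-\pi)\Delta_i,$$
and summing over $i$ gives $\sum_i\Delta_i=0$. Set $a_i=\Delta_i/x$ and $L=\sum_ia_i(\xi_i-\pi)$. Since $x^2=\pi(1-\pi)\sum_i\Delta_i^2$, we have
$$\mathbb E^*(fL)=x,\qquad \pi(1-\pi)\sum_ia_i^2=1,\qquad \max_i|a_i|=\hat\tau/x .$$
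The last two identities imply $n\pi(1-\pi)\ge x^2/\hat\tau^2$.

We use the coupling of Hájek (1960). Let $S$ and $\tilde S$ consist of the first $b$ and the first $K$ entries of a uniform random permutation, where $K\sim\mathrm{Bin}(n,\pi)$ is independent of the permutation. The indicators $\tilde\xi_i$ of $\tilde S$ are independent $\mathrm{Bernoulli}(\pi)$ variables. Let $\tilde L=\sum_ia_i(\tilde\xi_i-\pi)$. Given $K$, the difference $L-\tilde L$ is, up to sign, the sum of a simple random sample of size $|K-b|$ from the centred numbers $a_i$. Therefore
$$\mathbb E^*(L-\tilde L)^2\le\frac{\mathbb E|K-b|}{n}\sum_ia_i^2\le\{n\pi(1-\pi)\}^{-1/2}\le\hat\tau/x .$$

For independent centred summands with total variance one, the $L^1$ Wasserstein distance between their sum and a standard normal variable is at most the sum of their third absolute moments (Goldstein, 2010). For $\tilde L$ this sum is at most $\max_i|a_i|$. On an extended probability space there is thus a standard normal $G$ with $\mathbb E^*|\tilde L-G|\le\hat\tau/x$.

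Because $0\le f\le1$ and $\mathbb E^*f=U$, we have $\mathbb E^*(fG)\le\mathbb E[G\,1\{G>-\Phi^{-1}(U)\}]=I(U)$. Hence
$$x\le I(U)+\hat\tau/x+(\hat\tau/x)^{1/2}\le I(U)+2\hat\tau^{1/3}.$$
The second inequality of the lemma follows from $I\le1$ and $\hat\tau\le1$. ∎

The second lemma is a version of the inequality of Bobkov (1997), and it follows his induction. Related inequalities for other product measures appear in Bobkov and Götze (1999). Here the Gaussian constant is retained for leave-one-out differences on arbitrary spaces, at the price of a cubic remainder.

**Lemma 2.** *Suppose Assumption 1 holds and $0<w\le1/2$. Let $g,g_1,\dots,g_n$ be functions of the data with values in $[w,1-w]$, where $g_i$ does not depend on $Z_i$. Then*
$$I(\mathbb Eg)\le\mathbb E\Big\{I(g)^2+\sum_i(g-g_i)^2\Big\}^{1/2}+w^{-2}\sum_i\mathbb E|g-g_i|^3 .$$

*Proof.* We first show that, for $c,c+d\in[w,1-w]$,
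$$I(c)+I'(c)d\le\{I(c+d)^2+d^2\}^{1/2}+|d|^3/w^2.\tag{A.1}$$
Let $R(d)=\{I(c)+I'(c)d\}^2-I(c+d)^2-d^2$. Using $II''=-1$, we find
$$R(0)=R'(0)=R''(0)=0,\qquad R'''(d)=4I'(c+d)/I(c+d).$$
Thus $R(d)\le2|d|^3/(3w)$. The square root in (A.1) is at least $3w/4$. If the left side exceeds the square root, the excess is therefore at most $R(d)/(3w/2)\le|d|^3/w^2$. This proves (A.1).

Let $\mathbb E_k$ denote conditional expectation given $Z_1,\dots,Z_k$, and put
$$M_k=\mathbb E_kg,\qquad e_{ik}=\mathbb E_k(g-g_i),\qquad B_k=\Big\{I(M_k)^2+\sum_{i\le k}e_{ik}^2\Big\}^{1/2}.$$
By independence, $c=\mathbb E_kg_k$ is a function of $Z_1,\dots,Z_{k-1}$, and $M_k=c+e_{kk}$. Concavity and (A.1) give
$$I(M_{k-1})\le I(c)+I'(c)\,\mathbb E_{k-1}e_{kk}\le\mathbb E_{k-1}\{I(M_k)^2+e_{kk}^2\}^{1/2}+w^{-2}\,\mathbb E_{k-1}|e_{kk}|^3 .$$
Now $B_k$ is the Euclidean norm of the vector
$$\big(\{I(M_k)^2+e_{kk}^2\}^{1/2},\,e_{1k},\dots,e_{k-1,k}\big),$$
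and $\mathbb E_{k-1}e_{ik}=e_{i,k-1}$. Jensen's inequality for the norm and the triangle inequality yield
$$B_{k-1}\le\mathbb E_{k-1}B_k+w^{-2}\,\mathbb E_{k-1}|e_{kk}|^3 .$$
Take expectations, sum over $k$, and use $\mathbb E|e_{kk}|^3\le\mathbb E|g-g_k|^3$. ∎

### A.2 Proof of Theorem 3.1

We derive a differential inequality for a smoothed distribution function of $U$. Fix $0<w\le1/2$. Let $\kappa(y)=w^{-1}(1-|y|/w)_+$, and let $H$ be the distribution function with density $\kappa$. Put
$$F(x)=\mathbb E\,H(x-U),\qquad D_i(x)=H(x-U_i)-H(x-U).$$
Then $F$ is continuously differentiable, with $F'(x)=\mathbb E\,\kappa(x-U)$.

For $x\in[0,1]$, apply Lemma 2 to
$$g=w+(1-2w)H(x-U),\qquad g_i=w+(1-2w)H(x-U_i).$$
Since $\mathbb Eg$ lies between $F(x)$ and $1/2$, we have $I\{F(x)\}\le I(\mathbb Eg)$. Therefore
$$I\{F(x)\}\le\mathbb E\,I(g)+\mathbb E\|D(x)\|_2+w^{-2}\sum_i\mathbb E|D_i(x)|^3.\tag{A.2}$$

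For the first term, $I(g)\le I(w)+1\{|x-U|<w\}$.

For the second term, $\kappa$ is $w^{-2}$-Lipschitz, so $|D_i(x)-\kappa(x-U)\delta_i|\le\delta_i^2/w^2$. Also $|\delta_i|\le\hat\tau$, and $I(U)\le I(x)+I(w)$ whenever $\kappa(x-U)>0$. Lemma 1 then gives
$$\|D(x)\|_2\le\sigma\,\kappa(x-U)\{I(x)+I(w)+2\hat\tau^{1/3}\}+3\sigma\hat\tau/w^2 .$$

For the third term, $|D_i(x)|\le|\delta_i|/w$ and $\int_{\mathbb R}|D_i(x)|\,dx=|\delta_i|$. Hence
$$\sum_i\int_{\mathbb R}|D_i(x)|^3dx\le w^{-2}\sum_i|\delta_i|^3\le9\sigma^2\hat\tau/w^2 .$$

Substituting these bounds in (A.2), we obtain
$$I\{F(x)\}\le\sigma I(x)F'(x)+\rho(x),\qquad0\le x\le1,\tag{A.3}$$
for a function $\rho\ge0$ with
$$\int_0^1\rho(x)\,dx\le(1+\sigma)I(w)+2w+2\sigma\tau^{1/3}+\frac{3\sigma\tau}{w^2}+\frac{9\sigma^2\tau}{w^4}.$$
Choose $w=\tau^{1/5}/2$. (If $\tau=0$, let $w\downarrow0$ at the end instead.) The integral is then at most an absolute constant times $(1+\sigma^2)\tau^{1/6}$, and $1+\sigma^2=n/(n-b)$.

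The hypotheses imply $\alpha\le\beta$. Suppose first that $v-u>2w$. For $x\in[u+w,v-w]$,
$$\alpha\le\mathbb P(U\le x-w)\le F(x)\le\mathbb P(U<x+w)\le\beta .$$
Divide (A.3) by $I(x)I\{F(x)\}$ and integrate over this interval. Since $(\Phi^{-1})'=1/I$,
$$\Phi^{-1}(v-w)-\Phi^{-1}(u+w)\le\sigma\{\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)\}+I(\epsilon)^{-2}\int_0^1\rho(x)\,dx .$$
Replacing the left side by $\Phi^{-1}(v)-\Phi^{-1}(u)$ costs at most $2w/I(\epsilon)$. If $v-u\le2w$, that quantity already bounds $\Phi^{-1}(v)-\Phi^{-1}(u)$. In both cases (3) follows from $I(\epsilon)\ge3\epsilon/4$. ∎

### A.3 Proof of Theorem 3.2

It suffices to work along a subsequence on which $U$ converges in distribution to some $U_\infty$.

For part (a), let $Q$ be the left-continuous quantile function of $U_\infty$. The claim is immediate if $Q$ is constant. Otherwise, take $0<\alpha<\beta<1$ and $Q(\alpha)<u<v<Q(\beta)$. For any $\alpha'\in(0,\alpha)$, the portmanteau theorem gives $\mathbb P(U\le u)\ge\alpha'$ and $\mathbb P(U<v)\le\beta$ for large $n$. Apply Theorem 3.1 and let $n\to\infty$. Then let $\alpha'\uparrow\alpha$, $u\downarrow Q(\alpha)$ and $v\uparrow Q(\beta)$. We obtain
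$$\Phi^{-1}\{Q(\beta)\}-\Phi^{-1}\{Q(\alpha)\}\le\sigma\{\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)\}$$
whenever $Q(\alpha)<Q(\beta)$. In particular, a nonconstant $Q$ takes neither the value $0$ nor the value $1$. Thus $h=\Phi^{-1}\circ Q\circ\Phi$ has the stated properties.

For part (b), let $m=\mathbb E\,U_\infty=\lim\mu_n$. The map $\mu\mapsto\mathbb E\,\psi(W_\mu)$ is continuous on $[0,1]$, so we must show that $\mathbb E\,\psi(U_\infty)\le\mathbb E\,\psi(W_m)$. This is trivial if $m\in\{0,1\}$. Otherwise write $U_\infty=\Phi\{h(G)\}$ and $W_m=\Phi\{h_0(G)\}$, where $h_0$ is affine with slope $\sigma$.

The function $h_0-h$ is continuous and nondecreasing. It vanishes at some $x_0$, because $U_\infty$ and $W_m$ have the same mean. Put $c=\Phi\{h(x_0)\}$. Then $W_m\ge U_\infty\ge c$ when $G\ge x_0$, and $W_m\le U_\infty\le c$ when $G\le x_0$. With $\psi'$ the right derivative,
$$\psi(W_m)-\psi(U_\infty)\ge\psi'(U_\infty)(W_m-U_\infty)\ge\psi'(c)(W_m-U_\infty).$$
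The last expression has mean zero.

For part (c), put $u=u_\pi(\alpha,\mu)$. By the portmanteau theorem, it suffices to show that $\mathbb P(U_\infty\le u)\le\alpha$. Suppose not. Since $\mathbb E\,U_\infty\ge\mu>0$, the limit is then neither of the two point masses in (a). So $h(z)\le\Phi^{-1}(u)$ for some $z>\Phi^{-1}(\alpha)$, and therefore
$$h(x)\le\Phi^{-1}(u)+\sigma(x-z)_+\quad\text{for all }x .$$
Comparison with (2) gives $\mathbb E\,U_\infty<\mu$, a contradiction. ∎

Part (c) also holds for $\hat U=N^{-1}\sum_kf(Z_{S_k})$ when $N\to\infty$. Indeed, $\mathbb E(\hat U-U)^2\le1/(4N)$, so $\hat U$ and $U$ have the same limit laws.

### A.4 Proof of Theorem 3.3

Under (i), put $f_+=1\{T\le\theta_n\}$ and $f_-=1-f_+$. Under (ii), put
$$f_+=\{1-(T-\theta_n)_+/\zeta_n\}_+,\qquad f_-=\{1-(\theta_n-T)_+/\zeta_n\}_+ .$$
In the second case $\Omega(f_\pm)\le1\wedge\{\Omega(T)/\zeta_n\}$, so Proposition 4.1 applies. In both cases, $f_+$ and $f_-$ satisfy Assumption 3, we have $\liminf\mathbb Ef_\pm\ge1/2$, and
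$$f_+\le1\{T\le\theta_n+\zeta_n\},\qquad f_-\le1\{T\ge\theta_n-\zeta_n\}.$$

Theorem 3.2(b), applied to $1-f_+$, gives
$$\mathbb P\big(\min_kT_k>\theta_n+\zeta_n\big)\le\mathbb E(1-\mathbb E^*f_+)^N\le\Gamma_N(1/2)+o(1).$$
The other endpoint is treated in the same way with $f_-$.

If $\hat Q(u)>\theta_n+\zeta_n$, the average of $f_+$ over the $N$ subsamples is at most $u$. If $\hat Q(1-u)<\theta_n-\zeta_n$, the same is true of $f_-$. By Theorem 3.2(c) and the remark after its proof, each event has probability at most $\alpha/2+o(1)$. ∎

### A.5 Proof of Corollary 3.1

A bootstrap sample can be generated in two steps. First draw its pattern of ties, which has some number $K$ of classes. Then assign distinct, uniformly random indices to the classes. We have $K/n\to\pi=1-e^{-1}$ in probability.

Fix $\pi'\in(\pi,1)$ and let $b=\lceil\pi'n\rceil$. For a subset $S$ of size $b$, let $\tilde f(Z_S)$ be the expectation of $f$ when the indices are assigned from $S$, with value zero on the event $K>b$. Define $\tilde U$ and $\tilde U_i$ from $\tilde f$ by subsampling without replacement. Then $|\tilde U-U|\le\mathbb P(K>b)\to0$.

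Both $\tilde U_i$ and $U_i$ assign the indices uniformly from $\{1,\dots,n\}\setminus\{i\}$. In $U_i$, the law of the pattern is reweighted by $(n-K)/\mathbb E(n-K)$, which tends to one in $L^1$. Hence $\max_i|\tilde U_i-U_i|\to0$ uniformly in the data.

In both schemes, $U-U_i$ equals $\Delta_i$ times the inclusion probability. So $\tilde f$ satisfies Assumption 3, and Theorem 3.2(a) holds for $U$ with Lipschitz constant $\sqrt{\pi'/(1-\pi')}$. The function $h$ is determined by the limit law, so we may let $\pi'\downarrow\pi$. The remaining conclusions were derived from part (a) alone. ∎

### A.6 Proofs of Propositions 4.1 and 4.2

For Proposition 4.1, fix $i$. Let $R$ be a uniform subset of size $b-1$ that avoids $i$, and let $J$ be uniform outside $R\cup\{i\}$. Then $R\cup\{i\}$ and $R\cup\{J\}$ have the laws of $S$ given $i\in S$ and given $i\notin S$, respectively. Comparing both values of $f$ with $f(Z_R)$ gives
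$$|\Delta_i|\le\mathbb E^*\{\Omega(f)\mid i\in S\}+\mathbb E^*\{\Omega(f)\mid i\notin S\}\le\frac n{b\wedge(n-b)}\,\mathbb E^*\Omega(f).$$
Maximize over $i$ and take expectations.

For Proposition 4.2(a), extend $f=1\{|\sum_{i\in S}Y_i|>t\sqrt b\}$ to smaller subsets by the same formula. One deletion changes $f$ only if $|\sum_{i\in S}Y_i|$ is within $\max_i|Y_i|=O_P(\sqrt{\log n})$ of $t\sqrt b$. This has vanishing probability, so $\tau\to0$.

Given $S_1,\dots,S_N$, the variables $b^{-1/2}\sum_{i\in S_k}(Y_i-1)$ are jointly normal with unit variances. Their correlations $|S_k\cap S_l|/b$, for $k\ne l$, tend to $\pi$ in probability. Hence $\mathbb E\,U^N\to\Gamma_N(\mu)$ for every $N$. Convergence of all moments on $[0,1]$ implies convergence in distribution.

For part (b), $\mu_n=1-\{1-(2\log2)/n\}^b\to1/2$. Moreover, $U=0$ exactly when all $n$ responses vanish, and the probability of this event tends to $1/4$. ∎

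### A.7 Proof of Theorem 4.1

For part (a), write $Y_S^TP_SY_S$ as $Y_S^TY_S$ minus the residual cross-product matrix. Deleting row $i$ has the same effect on the residual matrix as adding the indicator of row $i$ to the predictors. It therefore lowers that matrix by $vv^T$ for some vector $v$. So $Y_S^TP_SY_S$ changes by $vv^T-Y_iY_i^T$. By interlacing, the number of its eigenvalues above $t^2$ changes by at most one.

For part (b), condition on $S$. A linear change of predictors lets us assume that $X_i$ is standard normal in $\mathbb R^{r_{\mathrm x}}$. We use the standard bounds on the extreme singular values of Gaussian matrices (Davidson and Szarek, 2001). They give $\|Y_S\|=O_P(\sqrt n)$. With a union bound, they also show that, with probability tending to one, every $X_{S\setminus\{i\}}$ has smallest singular value at least $c'\sqrt n$ for some $c'>0$.

Write $s_j$ for the $j$th singular value. If $A$ has $j$ columns in the column space of $X_S$, and $B$ has $j$ orthonormal columns, then $A^TY_S=A^TP_SY_S$. Hence
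$$s_j(A^TY_SB)\le\|A\|\,d_j(S).\tag{A.4}$$
The same holds for $S\setminus\{i\}$.

We first bound the decrease caused by a deletion, and may assume $d_j(S)>0$. Take $A$ and $B$ to be the leading $j$ left and right singular vectors of $P_SY_S$, with $B$ chosen as a function of $Y_S^TP_SY_S$. Delete row $i$ of $A$, denoted $A_i$, and apply (A.4) to $S\setminus\{i\}$. By Weyl's inequality,
$$d_j(S\setminus\{i\})\ge d_j(S)-\|A_i\|\,\|B^TY_i\| .$$
The law of $(X_S,Y_S)$ is invariant under left multiplication by orthogonal matrices. Each column of $A$ and of $Y_SB$ therefore has a uniformly distributed direction, and its largest entry is $O_P(\sqrt{\log n/n})$ times its norm. It follows that $\max_i\|A_i\|\,\|B^TY_i\|=O_P(n^{-1/2}\log n)$.

To bound the increase, we may assume $d_j(S\setminus\{i\})>0$. Let $X_{S\setminus\{i\}}\Theta_i$ and $B_i$ be the leading $j$ left and right singular vectors for $S\setminus\{i\}$. Then $\max_i\|\Theta_i\|=O_P(n^{-1/2})$. The pair $(\Theta_i,B_i)$ is independent of $(X_i,Y_i)$, so Gaussian tail bounds give
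$$\max_i\|\Theta_i^TX_i\|=O_P(\sqrt{\log n/n}),\qquad\max_i\|B_i^TY_i\|=O_P(\sqrt{\log n}).$$
Apply (A.4) with $A=X_S\Theta_i$, for which $\|A\|\le1+\|\Theta_i^TX_i\|^2$. This yields
$$d_j(S\setminus\{i\})\le\big(1+\|\Theta_i^TX_i\|^2\big)d_j(S)+\|\Theta_i^TX_i\|\,\|B_i^TY_i\| .$$
Since $d_j(S)\le\|Y_S\|$, we conclude that $\Omega(d_j)=O_P(n^{-1/2}\log n)$.

Finally, if $\hat D(t)=0$, then either every $d_j(S_k)$ exceeds $t$ or none does. Define
$$f_1=\big[1-\{t-d_j(S)\}_+/\zeta_n\big]_+,\qquad f_2=\big[1-\{d_j(S)-t\}_+/\zeta_n\big]_+ .$$
These functions satisfy
$$1\{d_j(S)>t\}\le f_1\le1\{d_j(S)>t-\zeta_n\},\qquad 1\{d_j(S)\le t\}\le f_2\le1\{d_j(S)\le t+\zeta_n\}.$$
By Proposition 4.1, both satisfy Assumption 3. Applying Theorem 3.2(b) to each, and using the monotonicity of $\Gamma_N$, proves (4). ∎
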